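# The Number of Scenarios Needed in Moment-Based Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) makes distributionally robust optimization (DRO) cheaper by replacing the $m\times m$ covariance bound $\Sigma$ with a smaller matrix $\Sigma'$. We determine what such a replacement can save, and which one is best, when the mean is known, the support is unrestricted, and the cost is inspected one scenario at a time. For convex costs, computing a value between the worst-case expectation under $\Sigma'\prec\Sigma$ (taken over a large ball) and that under $\Sigma$ takes $(\det\Sigma/\det(\Sigma-\Sigma'))^{1/2}$ scenarios. This holds up to a factor polynomial in $m$ and in the logarithms of this ratio and of the radius. For convex 1-Lipschitz costs, accuracy $\epsilon$ takes $e^R$ scenarios, up to a factor polynomial in $m$ and $R$, where

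$$R=\min\Big\{-\tfrac12\sum_i\log(1-\rho_i^2)\ :\ \sum_i\lambda_i(1-\rho_i)^2\le\epsilon^2,\ 0\le\rho_i<1\Big\}$$

and the $\lambda_i$ are the eigenvalues of $\Sigma$. Without convexity, the exponent is instead the Gaussian rate-distortion function, which is at least twice as large. Each upper bound is attained by one random scenario set that serves all costs and decisions. The lower bounds hold for all adaptive randomized algorithms. If $\epsilon$ may change by a factor $1\pm\eta$, then $m$ disappears from the bounds for Lipschitz costs, and $O((R+1)/\eta^2)$ principal components suffice.

**Key words.** distributionally robust optimization, principal component analysis, scenario generation, oracle complexity, semidefinite programming

**AMS subject classifications.** 90C15, 90C22, 90C60

## 1. Introduction.

In moment-based DRO, a decision is evaluated by its largest expected cost over all distributions with a given mean and a bounded covariance. When the cost is an explicit maximum of a few affine functions of the random vector, the problem is a semidefinite program (SDP) [8]. Many costs are not of this kind. The cost of a scenario may be the output of a simulation or the value of a second-stage problem, and linear recourse with a random right-hand side already makes the problem NP-hard [2]. One then works with finitely many scenarios, and their number governs the effort.

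Cheng, Chen, Najm, Pinar, Safta, and Watson [5] proposed trading accuracy for effort by keeping only the leading principal components of the random vector. They proved that this gives a relaxation and bounded its gap for piecewise linear costs. For such costs, Cheramin et al. [6] added approximations that split the random vector, and Jiang et al. [11] optimized the retained subspace together with the decision. These works analyze particular methods. They do not determine the best trade-off that a given covariance permits, or whether truncating the spectrum attains it.

For general costs, discretizations of moment ambiguity sets were studied in [13, 21]. Their error bounds rest on how finely the scenarios cover a compact support, which calls for on the order of $\epsilon^{-m}$ points in dimension $m$. Limits on reducing one given discrete distribution appear in [19]. We are not aware of earlier matching upper and lower bounds in terms of the covariance spectrum.

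This paper supplies such bounds for unrestricted support and scenario-by-scenario access to the cost. Its contributions are the following.

1. For convex costs, we show that the price of a covariance surrogate $\Sigma'\prec\Sigma$, with its distributions confined to a large ball, is $\det(I-\Sigma^{-1}\Sigma')^{-1/2}$ scenarios, up to polynomial and logarithmic factors (Theorems 2.4 and 3.5).
2. For Lipschitz costs, with and without convexity, we determine the number of scenarios needed for every covariance and every accuracy, up to a factor polynomial in $m$ and the exponent (Theorem 4.1). In particular, no factor $C^m$ is lost. Without convexity, the optimal rule discards all components below a threshold. With convexity, it shrinks every component and discards none.
3. At the price of a factor $1\pm\eta$ in accuracy, we make these bounds independent of $m$. PCA followed by our sampling rule attains them (Theorem 4.2).

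The lower bounds do not apply to algorithms that read an explicit formula for the cost. For explicit linear recourse, we give a coarser bound under a complexity hypothesis (Proposition 4.3).

Several ingredients are borrowed. Hiding a random point behind a quadric is the classical lower bound method for radii of convex bodies [4]. The exponent $m/2$ is familiar from polyhedral approximation [10]. Mean-preserving rounding to a grid underlies dual quantization [16], and the universality of Gaussian codebooks is known in source coding [12]. The relation between a correlation $\rho$ and the rate $-\frac12\log(1-\rho^2)$ appears in information-constrained transport [1]. Allocations that give every component a positive rate occur, for a different objective, in [18].

Section 2 constructs the scenario approximation, and section 3 proves the lower bounds. Section 4 combines them and evaluates the result on two spectra. Section 5 concludes.

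## 2. Scenario approximation for DRO problems.

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma$ is the standard Gaussian measure, and $A\bullet B=\operatorname{tr}(A^\top B)$. The letters $C,c$ denote positive universal constants whose values may change. A *convex quadratic* is a convex polynomial of degree at most two.

### 2.1. SDP reformulation on a finite scenario set.

**Assumption 1.** The mean of $\xi\in\mathbb R^m$ is known, its covariance is at most $\Sigma\succ0$, and its support is unrestricted.

After a translation and a rotation, the mean is zero and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\dots\ge\lambda_m$. Define

$$\mathcal D(\mathcal S,\Sigma')=\{F:\ \mathbf P_F(\xi\in\mathcal S)=1,\ \mathbf E_F\xi=0,\ \mathbf E_F\xi\xi^\top\preceq\Sigma'\},\qquad V(f;\mathcal S,\Sigma')=\sup_{F\in\mathcal D(\mathcal S,\Sigma')}\mathbf E_Ff(\xi).$$

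Write $V(f)=V(f;\mathbb R^m,\Sigma)$. The DRO problem is

$$\underset{x\in X}{\text{minimize}}\quad V(f(x,\cdot)).\tag{2.1}$$

For a finite set $\Xi\ni0$, put $V_\Xi(f)=V(f;\Xi,\Sigma)\le V(f)$.

**Lemma 2.1.** *$V_\Xi(f)$ is the infimum of $s+\Sigma\bullet Q$ over all convex quadratics $h(\xi)=s+q^\top\xi+\xi^\top Q\xi$ with $h\ge f$ on $\Xi$.*

*Proof.* With $p$ ranging over the probability vectors on $\Xi$,

$$V_\Xi(f)=\max_p\ \inf_{q,\,Q\succeq0}\Big\{\Sigma\bullet Q+\sum_{\xi\in\Xi}p_\xi\big(f(\xi)-q^\top\xi-\xi^\top Q\xi\big)\Big\}.$$

The expression is affine in $p$ and in $(q,Q)$, and $p$ ranges over a compact convex set. The minimax theorem [20] therefore allows us to exchange the two operations. Take $s=\max_{\xi\in\Xi}(f(\xi)-q^\top\xi-\xi^\top Q\xi)$. ∎

Replacing $V$ by $V_\Xi$ in (2.1) thus gives the relaxation

$$\underset{x\in X,\ s,\ q,\ Q\succeq0}{\text{minimize}}\quad s+\Sigma\bullet Q\qquad\text{subject to}\quad s+q^\top\xi+\xi^\top Q\xi\ge f(x,\xi)\quad\forall\xi\in\Xi.\tag{2.2}$$

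For two-stage linear programs, this is an SDP with one copy of the recourse variables per scenario.

### 2.2. A universal scenario set.

We first bound the Gaussian measure of a set on which a convex quadratic is negative. Convexity limits the loss to a linear factor in the relative entropy.

**Lemma 2.2.** *Let $\phi$ be a convex quadratic, and let $\nu$ be a Gaussian measure with $\mathbf E_\nu\phi<0$ and relative entropy $\mathrm{KL}(\nu\|\gamma)\le K$. Then $\gamma\{\phi<0\}\ge e^{-K-2}/(K+2)$.*

*Proof.* We may assume that $\phi$ is not constant. Then $G(a)=\gamma\{\phi<a\}$ is continuous, so $G(\phi)$ is uniform on $[0,1]$ under $\gamma$.

The set $\{(g,a):\phi(g)<a\}$ is convex, and marginals of log-concave functions are log-concave [17]. Hence $G$ is log-concave. It is also nondecreasing and positive near $0$. Consequently, there is $t\ge0$ with $G(a)\le G(0)e^{ta}$ for all $a$. Since $\mathbf E_\nu\phi<0$,

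$$-\log G(0)\le\mathbf E_\nu[-\log G(\phi)].$$

Apply the Gibbs inequality $\mathbf E_\nu Y\le\mathrm{KL}(\nu\|\gamma)+\log\mathbf E_\gamma e^Y$ to $Y=-\beta\log G(\phi)$, where $0<\beta<1$. It gives

$$-\log G(0)\le\frac{K-\log(1-\beta)}{\beta}.$$

For $\beta=(K+1)/(K+2)$, the right side is at most $K+\log(K+2)+2$. ∎

Given a dimension $k$ and numbers $J\ge0$ and $T\ge1$, draw $N_0=\lceil Ck^2(J+1)^2e^J\rceil$ independent standard Gaussian vectors $g_j\in\mathbb R^k$. Let $\mathcal R$ consist of all $r>0$ such that

$$r^2=\frac{(1+1/k)^l}{1+k}\le1+T^2\quad\text{for some integer }l\ge0.$$

The scenario set, in standardized coordinates, is

$$\mathcal Z=\{0\}\cup\{rg_j:\ r\in\mathcal R,\ j\le N_0\},\qquad|\mathcal Z|\le Ck^3(J+1)^2\log(2kT)\,e^J.\tag{2.3}$$

Now let $0\preceq B\prec I$ and $|u|\le T$. Let $r(u)$ be the largest $r\in\mathcal R$ with $r^2\le(1+|u|^2)/(1+\operatorname{tr}B)$. With an independent standard Gaussian vector $g$, define

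$$\hat u=u+r(u)(I-B)^{1/2}g.\tag{2.4}$$

**Lemma 2.3.**

1. *If $u$ is random with $|u|\le T$, $\mathbf Eu=0$, and $\mathbf Euu^\top\preceq B$, then $\mathbf Er(u)^2\le1$, $\mathbf E\hat u=0$, and $\mathbf E\hat u\hat u^\top\preceq I$.*
2. *With probability at least $0.99$, the set $\mathcal Z$ has the following property. For every such $B$ with $-\frac12\log\det(I-B)\le J$, every $|u|\le T$, and every convex quadratic $\phi$ that is nonnegative on $\mathcal Z$, we have $\mathbf E_g\phi(\hat u)\ge0$.*

*Proof.* Part 1 follows from $\mathbf E|u|^2\le\operatorname{tr}B$ and the identity $\mathbf E\hat u\hat u^\top=\mathbf Euu^\top+\mathbf Er(u)^2(I-B)$.

For part 2, we use the $\varepsilon$-net theorem [3]. For a semialgebraic family of sets with Vapnik–Chervonenkis dimension at most $D$, a sample of size $CD\alpha^{-1}\log(2/\alpha)$ meets every member of measure at least $\alpha$, with probability at least $0.99$. The negativity sets of quadratics on $\mathbb R^k$ have $D\le\binom{k+2}2$. We may therefore assume that the $g_j$ meet every such set of Gaussian measure at least $\alpha=e^{-J-7/2}/(J+7/2)$.

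Put $r=r(u)$ and $d=\operatorname{tr}B\le k$. Maximality of $r$ gives $|u|^2/r^2\le(1+1/k)(1+d)$. The law $\nu=N(u/r,I-B)$ of $\hat u/r$ thus satisfies

$$\mathrm{KL}(\nu\|\gamma)=\tfrac12\big(|u|^2/r^2-d\big)-\tfrac12\log\det(I-B)\le J+\tfrac32.$$

If $\mathbf E_g\phi(\hat u)<0$, then Lemma 2.2 shows that $\{g:\phi(rg)<0\}$ has measure at least $\alpha$. It then contains some $g_j$, which contradicts $\phi(rg_j)\ge0$. ∎

From now on, $\mathcal Z$ denotes a set with this property.

### 2.3. Covariance surrogates.

Let $\mathcal B_T=\{\xi:\xi^\top\Sigma^{-1}\xi\le T^2\}$. For $0\preceq\Sigma'\prec\Sigma$, put

$$J(\Sigma')=\frac12\log\frac{\det\Sigma}{\det(\Sigma-\Sigma')}.$$

**Theorem 2.4.** *Let $k=m$ and $\Xi=\Sigma^{1/2}\mathcal Z$. For every convex $f:\mathbb R^m\to\mathbb R$ and every $0\preceq\Sigma'\prec\Sigma$ with $J(\Sigma')\le J$,*

$$V(f;\mathcal B_T,\Sigma')\le V_\Xi(f)\le V(f).$$

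*Proof.* Let $\xi$ have a law in $\mathcal D(\mathcal B_T,\Sigma')$. Apply (2.4) to $u=\Sigma^{-1/2}\xi$ and $B=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and set $\hat\xi=\Sigma^{1/2}\hat u$. Let $h$ be as in Lemma 2.1.

For fixed $\xi$, choose an affine $\ell\le f$ with $\ell(\xi)=f(\xi)$. The convex quadratic $h-\ell$ is nonnegative on $\Xi$. By Lemma 2.3(2),

$$f(\xi)=\mathbf E_g\ell(\hat\xi)\le\mathbf E_gh(\hat\xi).$$

Lemma 2.3(1) now gives $\mathbf Ef(\xi)\le\mathbf Eh(\hat\xi)\le s+\Sigma\bullet Q$. Take the infimum over $h$. ∎

*Remark 1.* Some bound $T$ is necessary, since a convex function can vanish near a finite set and grow arbitrarily fast far from it. If $\Sigma'$ is $1-\beta$ times the rank-$m_1$ PCA approximation of $\Sigma$, then $e^{J(\Sigma')}=\beta^{-m_1/2}$. The determinant thus extends the rank, which is the measure of size used in [5].

### 2.4. Quality of scenario solutions.

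We consider two classes of costs. The class $\mathcal F_{\rm lip}$ consists of the 1-Lipschitz functions on $\mathbb R^m$, and $\mathcal F_{\rm cvx}$ consists of its convex members. Other Lipschitz constants are handled by scaling. For $0<\delta\le1$, define

$$\omega_{\rm cvx}(\delta)=-\tfrac12\log\big(\delta(2-\delta)\big),\qquad\omega_{\rm lip}(\delta)=-\log\delta.$$

We omit the subscript in statements that hold for both classes. The *rate* of accuracy $\epsilon>0$ is

$$R(\epsilon)=\min\Big\{\sum_{i=1}^m\omega(\delta_i)\ :\ \sum_{i=1}^m\lambda_i\delta_i^2\le\epsilon^2,\ \ 0<\delta_i\le1\Big\}.\tag{2.5}$$

Here $\delta_i$ is the unresolved fraction of the $i$th principal component, and $\delta_i=1$ discards that component.

Both functions $\omega$ are decreasing and convex, and

$$\omega_{\rm lip}\ge2\omega_{\rm cvx},\qquad\omega(\delta)\ge\tfrac12(1-\delta)^2,\qquad\omega(\delta)\ge-\tfrac12\log(2\delta).\tag{2.6}$$

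Multiplying every $\delta_i$ by $t\in(0,1]$ shows that

$$R(t\epsilon)\le R(\epsilon)+m\log(1/t).\tag{2.7}$$

**Lemma 2.5.** *Let $\epsilon^2<\operatorname{tr}\Sigma$. The minimizer in (2.5) satisfies $\sum_i\lambda_i\delta_i^2=\epsilon^2$ and has the following form for some $\theta>0$.*

1. *For $\mathcal F_{\rm lip}$, we have $\lambda_i\delta_i^2=\min\{\lambda_i,\theta\}$.*
2. *For $\mathcal F_{\rm cvx}$, each $\rho_i=1-\delta_i$ lies in $(0,1)$ and solves $\lambda_i(1-\rho_i)=\theta\rho_i/(1-\rho_i^2)$.*

*Proof.* The problem is strictly convex and strictly feasible, and the objective has compact sublevel sets. The unconstrained minimizer $(1,\dots,1)$ is infeasible. Hence the quadratic constraint is tight and has a positive multiplier $1/(2\theta)$. Each $\delta_i$ minimizes $\omega(\delta)+\lambda_i\delta^2/(2\theta)$ on $(0,1]$, and differentiation gives the formulas. In part 2, the minimizer is interior because $\omega_{\rm cvx}'(1)=0$. ∎

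Part 1 is reverse water-filling. Thus $R_{\rm lip}(\epsilon)$ is the rate-distortion function of $N(0,\Sigma)$ at squared error $\epsilon^2$ [7].

**Theorem 2.6.** *Let $1\le k\le m$, and let $\delta\in(0,1]^m$ satisfy $\delta_i=1$ for $i>k$. Put $J=\sum_i\omega(\delta_i)$ and $\Delta=(\sum_i\lambda_i\delta_i^2)^{1/2}$, and let $0<\eta\le1$. There is a set $\Xi$ in the span of the first $k$ principal components such that*

$$|\Xi|\le Ck^3(J+1)^2\big(J+\log(2k/\eta)\big)e^J$$

*and*

$$V(f)-(1+\eta)\Delta\le V_\Xi(f)\le V(f)\qquad\forall f\in\mathcal F.$$

*Proof.* Take $\mathcal Z\subset\mathbb R^k$ with $T=8\sqrt k\,e^{2J}/\eta$. Let $\xi$ have a law in $\mathcal D(\mathbb R^m,\Sigma)$, and let $z$ consist of the first $k$ coordinates of $\Sigma^{-1/2}\xi$.

*Truncation.* Put $A=\{|z|\le T/2\}$ and $\xi'=\xi1_A-\mathbf E[\xi1_A]$. The law of $\xi'$ belongs to $\mathcal D(\mathbb R^m,\Sigma)$, and the corresponding vector $z'$ has norm at most $T$. By (2.6), every $\delta_i\ge e^{-2J}/2$, so $\sqrt{\operatorname{tr}\Sigma}\le2e^{2J}\Delta$. Since $\mathbf P(A^c)\le4k/T^2$,

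$$\mathbf E|\xi-\xi'|\le2\mathbf E\big[|\xi|1_{A^c}\big]\le\frac{4\sqrt{k\operatorname{tr}\Sigma}}T\le\eta\Delta.$$

It therefore suffices to assume $|z|\le T$ and prove that

$$\mathbf Ef(\xi)\le s+\Sigma\bullet Q+\Delta\tag{2.8}$$

for every $h$ as in Lemma 2.1. Let $S$ consist of the first $k$ columns of $\Sigma^{1/2}$. In both cases below, we apply (2.4) to $u=Pz$ and $B=P^2$, with a diagonal $P$ satisfying $-\frac12\log\det(I-P^2)=J$.

*Convex costs.* Take $P=\operatorname{diag}(1-\delta_i)_{i\le k}$ and $\Xi=S\mathcal Z$. The argument of Theorem 2.4 gives $f(Su)\le\mathbf E_gh(S\hat u)$. Since $SS^\top\preceq\Sigma$, it follows that $\mathbf Ef(Su)\le s+\Sigma\bullet Q$. The coordinates of $\xi-Su$ are $\delta_i\xi_i$. Thus $\mathbf E|\xi-Su|\le\Delta$, which proves (2.8).

*Lipschitz costs.* Take $P=\operatorname{diag}\big((1-\delta_i^2)^{1/2}\big)_{i\le k}$, $\Xi=SP\mathcal Z$, and $\hat\xi=SP\hat u$. The vector $\hat\xi$ is centered and has covariance at most $\Sigma$. For $i\le k$,

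$$\xi_i-\hat\xi_i=\delta_i^2\xi_i-r(u)\,\delta_i\sqrt{\lambda_i(1-\delta_i^2)}\,g_i,$$

whose second moment is at most $\lambda_i\delta_i^2$. For $i>k$, we have $\hat\xi_i=0$. Hence $\mathbf E|\xi-\hat\xi|^2\le\Delta^2$.

For fixed $\xi$, the convex quadratic

$$\zeta\longmapsto h(\zeta)+\frac{|\zeta-\xi|^2}{2\Delta}+\frac\Delta2-f(\xi)$$

is nonnegative on $\Xi$, because $h(\zeta)\ge f(\zeta)\ge f(\xi)-|\zeta-\xi|$ there. Apply Lemma 2.3(2) and average over $\xi$ to obtain (2.8). ∎

*Remark 2.* The radii in (2.3) cannot be omitted. For $m=1$ and $\Sigma=1$, the cost $(\xi-t)^+$ has worst-case expectation of order $1/t$ for large $t$. Thus $N$ unscaled Gaussian scenarios typically leave an error of order at least $(\log N)^{-1/2}$.

## 3. Lower bounds on the number of scenarios.

### 3.1. The oracle model.

**Assumption 2.** The set $X\subset\mathbb R^n$ is known, compact, and convex. The cost is convex and continuous in $x$, and $f(x,\cdot)\in\mathcal F$ for every $x\in X$.

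We use a local oracle in the sense of [15]. A query is a scenario $\xi$. The answer includes the whole function $f(\cdot,\xi)$ and may include derivatives in $\xi$. We require only that two costs which agree on $X\times U$, for some neighborhood $U$ of $\xi$, receive the same answer.

Algorithms may be adaptive and randomized, and they must succeed with probability at least $2/3$ on every admissible cost. Let $N^{\rm val}(\epsilon)$ be the least number of queries that suffices, for all $n$ and $X$, to return an interval of length $\epsilon$ containing the optimal value of (2.1). Define $N^{\rm opt}(\epsilon)$ in the same way for returning an $\epsilon$-optimal decision. Both numbers are at least one.

A fixed function $f_0$ and a random function $f_1$ form an *$\alpha$-hidden pair* if, for every $\xi$, they agree near $\xi$ with probability at least $1-\alpha$. The pair has *gap* $\Gamma$ if $V(f_1)\ge V(f_0)+\Gamma$ always.

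**Lemma 3.1.** *Let $(f_0,f_1)$ be an $\alpha$-hidden pair.*

1. *Any task for which $f_0$ and $f_1$ never share a correct answer requires at least $1/(3\alpha)$ queries.*
2. *If $f_0,f_1\in\mathcal F$ and the gap is $\Gamma>\epsilon$, then $N^{\rm val}(\epsilon)$ and $N^{\rm opt}(\epsilon)$ are at least $1/(6\alpha)$.*

*Proof.* Fix the random seed of an algorithm with $N$ queries, and run it on $f_0$. With probability at least $1-N\alpha$, the function $f_1$ agrees with $f_0$ near every query. The run on $f_1$ is then identical. Averaging over the seed, the failure probability on $f_1$ is at least $2/3-N\alpha$. This proves part 1. With $X$ a single point, it also proves the bound on $N^{\rm val}$.

For decisions, let $X$ be the probability simplex in $\mathbb R^n$, where $6\sqrt{\operatorname{tr}\Sigma}/n<\Gamma-\epsilon$. Choose $j$ uniformly from $\{1,\dots,n\}$, and set

$$f(x,\xi)=x_jf_0(\xi)+(1-x_j)f_1(\xi).$$

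The optimal value is at most $V(f_0)$. Let $x$ be the algorithm's output on the cost $f_0$. With probability at least $2/3-(N+1)\alpha$, the output on $f$ is also $x$, and moreover $x_j\le3/n$ and $f_1(0)=f_0(0)$. In that event,

$$V(f(x,\cdot))\ge V(f_1)-x_jV(f_1-f_0)\ge V(f_0)+\Gamma-\frac{6\sqrt{\operatorname{tr}\Sigma}}n>V(f_0)+\epsilon.$$

Hence $(N+1)\alpha\ge1/3$, and the claim follows from $N\ge1$. ∎

**Lemma 3.2.** *Let $h:\mathbb R^m\to[0,\infty)$ be convex, and let $b\in\mathcal F$ be random. Suppose that $\mathbf P(b(\xi)\ge h(\xi))\le\alpha$ for every $\xi$, and that $V(\max\{b,0\})\ge V(h)+\Gamma$ always. Then $\mathcal F$ contains an $\alpha$-hidden pair with gap $\Gamma$.*

*Proof.* The function $f_0(\xi)=\min_\zeta\{h(\zeta)+|\xi-\zeta|\}$ is convex and 1-Lipschitz, and $0\le f_0\le h$. Put $f_1=\max\{f_0,b\}$. The pair has gap $\Gamma$.

Given $\xi$, fix a minimizer $\zeta$. With probability at least $1-\alpha$, we have $b(\zeta)<h(\zeta)$, and then $b(\xi)\le b(\zeta)+|\xi-\zeta|<f_0(\xi)$. By continuity, $f_1=f_0$ near $\xi$. ∎

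### 3.2. Hiding a worst-case distribution.

A single hidden point does not suffice, because the adversary must respect the moment constraints. We hide $2m$ points that, together with the origin, satisfy them exactly.

Let $M\succ0$ have trace one. Choose a uniformly random orthonormal basis $u_1,\dots,u_m$ and, independently, a uniform $\tau\in[0,1/(2m)]$. Put

$$z_j=\frac{e^\tau u_j}{(u_j^\top Mu_j)^{1/2}},\qquad\mathcal H=\{\pm z_1,\dots,\pm z_m\}.$$

Give each of $\pm z_j$ the mass $\frac12e^{-2\tau}u_j^\top Mu_j$, and give the origin the remaining mass $1-e^{-2\tau}$. Write $\mathbf E_*$ for expectation under this distribution. For every outcome of the random choices,

$$\mathbf E_*z=0,\qquad\mathbf E_*zz^\top=I,\qquad z^\top Mz=e^{2\tau}\ \text{ for }z\in\mathcal H.\tag{3.1}$$

**Lemma 3.3.** *Let $\mathcal K\subset\mathbb R^m\times\mathbb R^m$ be closed and invariant under positive scaling, and let $J\ge0$. Suppose that $\gamma\{z:(z,w)\in\mathcal K\}\le e^{-J}$ for every $w$. Then, for every $w$,*

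$$\mathbf P\big((z,w)\in\mathcal K\text{ for some }z\in\mathcal H\big)\le8m^2(J+1)e^{-J}.$$

*Proof.* Each point of $\mathcal H$ has the law of $e^{\tau-Y}g$, where $g$ is standard Gaussian and $Y=\frac12\log(g^\top Mg)$. Markov's inequality gives $\mathbf P(Y>J)\le e^{-2J}$. Since $M$ has an eigenvalue of at least $1/m$,

$$\mathbf P(Y<-J)\le\mathbf P\big(|g_1|<\sqrt m\,e^{-J}\big)\le\sqrt m\,e^{-J}.$$

Given $g$ with $|Y|\le J$, the variable $\tau-Y$ has density at most $2m$ and lies in $[-J,J+1/(2m)]$. By scale invariance, the contribution of this case is at most

$$2m\int_{-J}^{J+1/(2m)}\gamma\{g:(g,e^{-t}w)\in\mathcal K\}\,dt\le(4mJ+1)e^{-J}.$$

The three terms sum to at most $4m(J+1)e^{-J}$. Take a union bound over the $2m$ points. ∎

The function $(J+1)e^{-J}$ is decreasing, and lowering $J$ by at most one increases it by at most a factor $e$. We use both facts below.

For a diagonal $P$ with entries in $[0,1)$, define

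$$W=P(I-P^2)^{-1},\qquad\psi(w)=\tfrac12w^\top WPw,\qquad\ell_z(w)=z^\top Ww-\psi(z).\tag{3.2}$$

The difference $\ell_z(w)-\psi(w)$ is the exponent of Mehler's kernel. It is homogeneous of degree two in $(z,w)$.

**Lemma 3.4.** *For every $w$, we have $\gamma\{z:\ell_z(w)\ge\psi(w)\}\le\det(I-P^2)^{1/2}$.*

*Proof.* We have $I+WP=(I-P^2)^{-1}$ and $W(I-P^2)W=WP$. Gaussian integration therefore gives

$$\int e^{\ell_z(w)-\psi(w)}\,d\gamma(z)=\det(I-P^2)^{1/2}.$$

Apply Markov's inequality. ∎

### 3.3. The determinant law.

**Theorem 3.5.** *Under Assumption 1, let $0\preceq\Sigma'\prec\Sigma$, $J=J(\Sigma')$, and $T\ge2\sqrt m$. Let $N$ be the least number of queries needed to return, for every convex $f:\mathbb R^m\to\mathbb R$, a number in $[V(f;\mathcal B_T,\Sigma'),V(f)]$. Then*

$$\frac{c\,e^J}{m^2(J+1)}\le N\le Cm^3(J+1)^2\log(2mT)\,e^J.$$

*For $0<\beta<1$, the same bounds hold with $e^J=\beta^{-m/2}$ for the task of returning $v\le V(f)$ with*

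$$v-f(0)\ge(1-\beta)\big(V(f;\mathcal B_T,\Sigma)-f(0)\big).$$

*Proof.* Theorem 2.4 gives the first upper bound. It also gives the second, because mixing a law in $\mathcal D(\mathcal B_T,\Sigma)$ with mass $\beta$ at the origin produces a law in $\mathcal D(\mathcal B_T,(1-\beta)\Sigma)$.

For the lower bounds, change coordinates so that $\Sigma=I$ and $\Sigma'=P_0^2$, with $P_0\succeq0$ diagonal. The case $P_0=0$ is trivial. Otherwise take $P=tP_0$, with $t\in(0,1)$ so close to one that $-\frac12\log\det(I-P^2)\ge J-1$. Take $M=I/m$, so that $\mathcal H\subset\mathcal B_T$. By Lemmas 3.3 and 3.4, the functions

$$f_0=\psi,\qquad f_1=\max\Big\{\psi,\ \max_{z\in\mathcal H}\ell_z\Big\}$$

form a $Cm^2(J+1)e^{-J}$-hidden pair. We have $V(f_0)=\frac12\operatorname{tr}WP$, whereas (3.1) gives

$$V(f_1;\mathcal B_T,\Sigma')\ge\mathbf E_*\ell_z(P_0z)=\operatorname{tr}WP_0-\tfrac12\operatorname{tr}WP>V(f_0).$$

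At the atom $z=0$, we used $f_1(0)\ge0=\ell_0(0)$. Now apply Lemma 3.1(1).

For the second task, take $P_0=\sqrt{1-\beta}\,I$ and $P=\rho I$ as above, and replace each $\ell_z$ in $f_1$ by $\ell_{z/\rho}$. By homogeneity, the pair is hidden with the same bound. Moreover, $f_1(0)=0$ and $\ell_{z/\rho}(z)=\psi(z)/\rho^2$. Hence

$$(1-\beta)V(f_1;\mathcal B_T,I)\ge\frac{1-\beta}{\rho^2}\,V(f_0)>V(f_0),$$

and Lemma 3.1(1) applies again. ∎

### 3.4. Lipschitz costs.

The optimality conditions in Lemma 2.5 are exactly what is needed to make the hidden functions 1-Lipschitz.

**Proposition 3.6.** *Let $\mathcal F$ be either class, let $\epsilon>0$, and put $R=R(\epsilon)$. Then $\mathcal F$ contains a $Cm^2(R+1)e^{-R}$-hidden pair with gap $e^{1/(2m)}\epsilon$.*

*Proof.* Put $\epsilon_1=e^{1/m}\epsilon$ and $R_1=R(\epsilon_1)$. By (2.7), $R_1\ge R-1$. If $\epsilon_1^2\ge\operatorname{tr}\Sigma$, then $R\le1$, and two constant functions suffice because every pair is 1-hidden.

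Otherwise, let $\delta$ and $\theta$ be given by Lemma 2.5 at accuracy $\epsilon_1$. Construct $\mathcal H$ from $M=\operatorname{diag}(\lambda_i\delta_i^2)/\epsilon_1^2$. We verify the hypotheses of Lemma 3.2.

*Convex costs.* Use (3.2) with $P=\operatorname{diag}(1-\delta_i)$. Lemma 2.5 says that $\theta W=\Sigma(I-P)$. Put $\kappa=e^{-1/(2m)}\theta/\epsilon_1$ and

$$h(\xi)=\kappa\,\psi(\Sigma^{-1/2}\xi),\qquad b(\xi)=\kappa\max_{z\in\mathcal H}\ell_z(\Sigma^{-1/2}\xi).$$

Each affine piece of $b$ has a gradient of norm

$$\kappa|\Sigma^{-1/2}Wz|=e^{-1/(2m)}(z^\top Mz)^{1/2}\le1.$$

Thus $b\in\mathcal F_{\rm cvx}$. Lemmas 3.3 and 3.4 bound $\mathbf P(b(\xi)\ge h(\xi))$ by $8m^2(R_1+1)e^{-R_1}$. Finally, using the law of $\Sigma^{1/2}z$ from (3.1),

$$V(\max\{b,0\})-V(h)\ge\kappa\,\mathbf E_*\ell_z(z)-\frac\kappa2\operatorname{tr}WP=\kappa\operatorname{tr}W(I-P)=\frac{\kappa\epsilon_1^2}\theta=e^{1/(2m)}\epsilon.$$

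*Lipschitz costs.* Take $h=0$ and

$$b(\xi)=\max_{z\in\mathcal H}\Big\{\epsilon_1(z^\top Mz)^{1/2}-|\xi-\Sigma^{1/2}z|\Big\}.$$

For a standard normal variable $z_i$ and any $\xi_i$,

$$\mathbf E\exp\frac{\min\{\lambda_i,\theta\}z_i^2-(\xi_i-\sqrt{\lambda_i}\,z_i)^2}{2\theta}=\begin{cases}\sqrt{\theta/\lambda_i},&\lambda_i>\theta,\\[2pt]\exp\big(\xi_i^2(\lambda_i-\theta)/(2\theta^2)\big),&\lambda_i\le\theta.\end{cases}$$

In both cases the value is at most $\delta_i$. Multiplying over $i$ and applying Markov's inequality gives

$$\gamma\{z:|\xi-\Sigma^{1/2}z|^2\le\epsilon_1^2z^\top Mz\}\le e^{-R_1}.$$

Lemma 3.3 now bounds $\mathbf P(b(\xi)\ge0)$ as before. The points of $\mathcal H$ carry total mass $e^{-2\tau}$, so

$$V(\max\{b,0\})\ge e^{-2\tau}\epsilon_1e^\tau\ge e^{1/(2m)}\epsilon.\qquad∎$$

## 4. Complexity results.

In this section, $N(\epsilon)$ stands for either $N^{\rm val}(\epsilon)$ or $N^{\rm opt}(\epsilon)$.

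### 4.1. Approximation quality vs. number of scenarios.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, with $\mathcal F=\mathcal F_{\rm cvx}$ or $\mathcal F=\mathcal F_{\rm lip}$. For $\epsilon>0$, let $R=R(\epsilon)$ be the corresponding rate (2.5). Then*

$$\frac{c\,e^R}{m^2(R+1)}\le N(\epsilon)\le Cm^4(R+1)^3e^R.$$

*The upper bound is attained by the relaxation (2.2), with scenarios that depend on neither $f$ nor $X$.*

*Proof.* The lower bound follows from Proposition 3.6 and Lemma 3.1.

For the upper bound, apply Theorem 2.6 with $k=m$, $\eta=1/m$, and a minimizer of (2.5) at accuracy $\epsilon/(1+1/m)$. By (2.7), $J\le R+1$. For every $x\in X$,

$$0\le V(f(x,\cdot))-V_\Xi(f(x,\cdot))\le\epsilon.$$

If $Z_\Xi$ is the value of (2.2), then the value of (2.1) lies in $[Z_\Xi,Z_\Xi+\epsilon]$. The continuous function $V_\Xi(f(x,\cdot))$ has a minimizer on $X$, and that minimizer is $\epsilon$-optimal. ∎

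Since $R_{\rm cvx}\le R_{\rm lip}/2$, convexity reduces the number of scenarios to at most its square root, up to the polynomial factors, for every covariance.

### 4.2. Effect of the number of principal components.

When $m$ is very large, the polynomial factors in Theorem 4.1 can exceed $e^R$. The next result removes $m$ from both bounds.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $0<\eta<1$ and $p=(2(R+1)/\eta)^C$. Then*

$$N\big((1+\eta)\epsilon\big)\le p\,e^R\qquad\text{and}\qquad N\big((1-\eta)\epsilon\big)\ge e^R/p.$$

*The upper bound is attained by (2.2) with scenarios in the span of at most $\lceil32(R+1)/\eta^2\rceil$ leading principal components.*

*Proof.* Let $\delta$ be a minimizer in (2.5). Sorting its entries in increasing order preserves feasibility, so we may assume that they are sorted.

*Upper bound.* Put $k=\min\{m,\lceil32(R+1)/\eta^2\rceil\}$. By (2.6), $(1-\delta_i)^2\le2R/i$. Thus $\delta_i\ge1-\eta/4$ for $i>k$. Replace these entries by one. The resulting vector has $J\le R$ and $\Delta\le\epsilon/(1-\eta/4)$. Apply Theorem 2.6 with $\eta/2$ in place of $\eta$, and note that $(1+\eta/2)/(1-\eta/4)\le1+\eta$.

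*Lower bound.* Now let $k$ be the smallest power of two exceeding $C_1(R+1)/\eta^3$, where $C_1$ is a large universal constant. If $m\le k$, use Theorem 4.1. Otherwise put $\epsilon_t^2=\sum_{i>k}\lambda_i$. We first construct a hidden pair on the trailing coordinates $i>k$.

Since $\omega(1/2)>1/7$, at most $7R$ entries of $\delta$ are below $1/2$. For $k\le j\le m$, at least half of the first $j$ entries are therefore at least $1/2$. Feasibility of $\delta$ gives

$$\lambda_j\le8\epsilon^2/j.\tag{4.1}$$

For $l\ge0$ with $n_l=2^lk<m$, let $I_l=\{i:n_l<i\le\min(2n_l,m)\}$. Let $H^l$ consist of $|I_l|$ columns of a Hadamard matrix of order $n_l$, indexed by $I_l$. Put $t_l=(2R+4\log(2n_l))^{1/2}$. With independent uniform signs $\chi_i$, define

$$b(\xi)=\frac1{\epsilon_t}\sum_l\max_{j\le n_l}\Big|\sum_{i\in I_l}H^l_{ji}\chi_i\sqrt{\lambda_i}\,\xi_i\Big|,\qquad h(\xi)=\frac{\eta\epsilon}4+\frac1{\epsilon_t}\sum_lt_l\Big(\sum_{i\in I_l}\lambda_i\xi_i^2\Big)^{1/2}.$$

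The function $b$ is a maximum of linear functions with unit gradients, so it belongs to both classes. Hoeffding's inequality gives

$$\mathbf P(b(\xi)\ge h(\xi))\le\sum_l2n_le^{-t_l^2/2}\le e^{-R}.$$

Independently in each block, choose a uniform row $j$ and a uniform overall sign, and set $\xi_i=\pm H^l_{ji}\chi_i\sqrt{\lambda_i}$. This vector is centered with covariance $\operatorname{diag}(\lambda_i)_{i>k}$, and it shows that $V(b)\ge\epsilon_t$. On the other hand, Cauchy–Schwarz and (4.1) give

$$V(h)-\frac{\eta\epsilon}4\le\frac1{\epsilon_t}\sum_lt_l\Big(\lambda_{n_l}\sum_{i\in I_l}\lambda_i\Big)^{1/2}\le\Big(\sum_lt_l^2\lambda_{n_l}\Big)^{1/2}\le C\epsilon\sqrt{\frac{R+\log(2k)}k}\le\frac{\eta\epsilon}4.$$

Lemma 3.2 yields an $e^{-R}$-hidden pair $(f_0^t,f_1^t)$ with gap $\epsilon_t-\eta\epsilon/2$. If $\epsilon_t\ge\epsilon$, Lemma 3.1 finishes the proof.

Otherwise put $\epsilon_h=(\epsilon^2-\epsilon_t^2)^{1/2}$. The rate of accuracy $\epsilon_h$ for $\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ is at least $R$, because a feasible vector for that problem can be padded with ones. Proposition 3.6 thus gives a $Ck^2(R+1)e^{-R}$-hidden pair $(f_0^h,f_1^h)$ on the first $k$ coordinates, with gap $\epsilon_h$. Set

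$$f_a=\frac{\epsilon_h}\epsilon f_a^h+\frac{\epsilon_t}\epsilon f_a^t,\qquad a=0,1.$$

These functions belong to $\mathcal F$ by Cauchy–Schwarz, and they form a $Ck^2(R+1)e^{-R}$-hidden pair. The functional $V$ is additive over the two groups of coordinates: marginals give one inequality, and product distributions give the other. The gap is therefore at least

$$\frac{\epsilon_h^2+\epsilon_t^2}\epsilon-\frac{\eta\epsilon}2>(1-\eta)\epsilon.$$

Apply Lemma 3.1. ∎

### 4.3. Specially structured covariance matrices.

*Identical eigenvalues.* Let $\Sigma=I$ and $\epsilon=\delta\sqrt m$ with $0<\delta<1$. By convexity and symmetry, every $\delta_i$ equals $\delta$. Hence

$$e^{R_{\rm cvx}}=\big(\delta(2-\delta)\big)^{-m/2},\qquad e^{R_{\rm lip}}=\delta^{-m}.$$

Halving the trivial error $\sqrt m$ thus takes $(4/3)^{m/2}$ scenarios for convex costs and $2^m$ for general ones, up to polynomial factors.

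*Polynomial decay.* Let $\lambda_i=i^{-2}$, and let $\epsilon\to0$ with $m\epsilon^2\to\infty$. For convex costs, Lemma 2.5 gives

$$i\sqrt\theta=y(\rho_i),\quad\text{where }y(\rho)=(1-\rho)\sqrt{(1+\rho)/\rho},\qquad\text{and}\qquad\epsilon^2=\theta\sum_i\frac{\rho_i}{1+\rho_i}.$$

The sums defining $R_{\rm cvx}$ and $\epsilon^2$ are Riemann sums of monotone functions. With $a=\sqrt2-\log(1+\sqrt2)$, integration by parts gives

$$\sqrt\theta\,R_{\rm cvx}\to\int_0^1\frac{\rho\,y(\rho)}{1-\rho^2}\,d\rho=a,\qquad\frac{\epsilon^2}{\sqrt\theta}\to\int_0^1\frac{y(\rho)}{(1+\rho)^2}\,d\rho=2a.$$

For Lipschitz costs, the corresponding limits are $1$ and $2$. By Theorem 4.2,

$$\epsilon^2\log N(\epsilon)\to\begin{cases}2a^2=0.567\ldots&\text{for }\mathcal F_{\rm cvx},\\2&\text{for }\mathcal F_{\rm lip}.\end{cases}$$

### 4.4. Explicit linear recourse.

The order $\epsilon^{-2}$ of the last exponent persists for explicit costs under the gap exponential time hypothesis (Gap-ETH) [9, 14]. We use this hypothesis in its bounded-occurrence form. It asserts that there are $c_0>0$ and $D$ such that no algorithm running in time $2^{o(k)}$ distinguishes satisfiable 3-CNF formulas from those in which every assignment violates at least $c_0k$ clauses. Here the formula has $k$ variables, each occurring in at most $D$ clauses. The reduction below adapts the standard encoding of satisfiability as norm maximization over a polytope.

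**Proposition 4.3.** *Assume Gap-ETH. There is $c_1>0$ with the following property. Let $\sqrt{\lambda_i}$ be a nonincreasing sequence of positive rationals computable in time polynomial in $i$. Let $m=m(k)\ge k$ be a polynomial with integer coefficients. Consider 1-Lipschitz costs $f$ given as values of explicit linear minimization problems with right-hand sides affine in $\xi$. No algorithm encloses $V(f)$ in an interval of length $c_1(\sum_{i=k}^m\lambda_i)^{1/2}$, for all $k$ and all such $f$, in time $2^{o(k)}$ times a polynomial in the input size.*

*Proof.* Given a formula, let $Y\subset[-1,1]^k$ be defined by requiring the three signed variables of each clause to have sum at least $-1$. Then $0\in Y$, and every satisfying sign vector lies in $Y$. If the signs of $y\in Y$ violate a clause, one of its variables has $|y_i|\le1/3$. In the unsatisfiable case, therefore, $|y|^2\le(1-c_2)k$ on $Y$, where $c_2=\min\{1/2,\,8c_0/(9D)\}$.

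Let $H$ consist of $k$ columns of a Hadamard matrix of order less than $2k$. Let $w^l$ be the $l$th block of $k$ consecutive coordinates of $\Sigma^{-1/2}\xi$. With sums over $1\le l\le m/k$, define

$$\varphi(w)=\max_{j,\ y\in Y}\Big|\sum_iH_{ji}y_iw_i\Big|,\qquad\Lambda^2=k\sum_l\lambda_{lk}\ge\sum_{i=k}^m\lambda_i,\qquad f(\xi)=\frac1\Lambda\sum_l\lambda_{lk}\varphi(w^l).$$

In every linear piece of $f$, the coefficients in block $l$ are at most $\sqrt{\lambda_{lk}}/\Lambda$ in absolute value. Thus $f$ is 1-Lipschitz. Linear programming duality represents it in the required form with polynomial size.

If $y$ is a satisfying sign vector, independent blocks $w^l=\pm(H_{ji}y_i)_i$, with uniform $j$ and uniform sign, show that $V(f)\ge\Lambda$. In the unsatisfiable case, $\varphi(w)\le\sqrt{(1-c_2)k}\,|w|$, so $V(f)\le\sqrt{1-c_2}\,\Lambda$. Replacing $1/\Lambda$ by a rational in $[1/(2\Lambda),1/\Lambda]$ makes the data rational and at most halves the gap. Any $c_1<(1-\sqrt{1-c_2})/2$ therefore works. ∎

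## 5. Conclusions and future work.

For a known mean, a covariance bound, and unrestricted support, we have determined up to polynomial factors how many scenarios of a Lipschitz cost must be inspected to solve a DRO problem. The answer is an explicit function of the spectrum. For convex costs, it comes from a determinant law for covariance surrogates. Gaussian directions sampled at a geometric range of radii attain it. PCA can first reduce the dimension to $O((R+1)/\eta^2)$ while losing only a factor $1+\eta$ in accuracy.

Part of the analysis extends to smaller ambiguity sets. Apply Theorem 2.6 for $\mathcal F_{\rm lip}$ to $f=\operatorname{dist}(\cdot,\Xi)$. It shows that rounding to the nearest scenario changes every 1-Lipschitz expectation by at most $(1+\eta)\Delta$, under every law in $\mathcal D(\mathbb R^m,\Sigma)$. The same scenarios therefore serve any prescribed support, provided the cost is defined on all of $\mathbb R^m$. We do not know the exact exponent for a prescribed polyhedral support. We also do not know the best constant in the exponent for explicitly given linear recourse.
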